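# A Square-Root Law in Safe Bayesian Exploration: Transition Counts Needed to Certify an $m$-Step Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data a cautious Reinforcement Learning (RL) agent needs before it can trust its estimate of risk. The agent holds independent Dirichlet beliefs over the transitions of a finite Markov decision process. It uses the mean model to estimate the probability that its expected safest policy reaches an unsafe state within $m$ steps. Suppose that every transition the agent considers possible has count at least $\alpha$. We show that the critical value of $\alpha$ is $\sqrt m$, up to logarithmic factors.

When $\alpha$ is a small multiple of $\sqrt m$, we construct beliefs under which the estimated risk and its estimated variance are both near zero, while the true risk is near one with high posterior probability. Conversely, once $\alpha$ exceeds $\sqrt m$ by a polylogarithmic factor, the estimate has relative error $\tilde O(m^{1/4}/\sqrt\alpha)$ with high posterior probability, and relative bias $\tilde O(\sqrt m/\alpha)$. The logarithms involve the horizon, the number of states, the failure probability and the estimated risk. Both rates are optimal up to logarithms for polynomially large $\alpha$. We also prove a frequentist counterpart for a fixed Markov chain whose nonzero transition probabilities are bounded below.

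## 1 Introduction

An agent that must stay safe while it learns has to judge its actions with an uncertain model. Risk-aware Cautious RL (RCRL), proposed by Mitta et al. (2023), does so with a Dirichlet model of the Markov Decision Process (MDP). It back-propagates the probability of failure over $m$ steps in the mean model, approximates the variance of this risk by linearisation, and inserts both numbers into Cantelli's inequality. The resulting approximate confidence bound is supported by a limit theorem in which the MDP and the horizon are fixed and the data grow without bound.

Safety, however, matters most while data are scarce. A longer look-ahead detects more hazards, but it also reuses the same uncertain transitions many times. We therefore ask how the data must grow with $m$ for this estimate, or any replacement, to be reliable.

**Related Work** Mannor et al. (2007) expand the bias and variance of value estimates to second order. The uncertainty Bellman equations of O'Donoghue et al. (2018) and Luis et al. (2023) control the posterior variance, but assume an acyclic MDP, so that no transition is reused.

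Finite-sample bounds that allow cycles pay for either the horizon or the number of states $N$. With $n$ samples per state-action pair, Ren et al. (2021) obtain additive error $\tilde O(\sqrt{m/n})$. Lu and Yi (2026) certify chance constraints with a sample size that is likewise linear in the effective horizon. Both rates are optimal when arbitrarily rare transitions are allowed. The perturbation lemma of Zhang, Ji and Du (2022) for stationary policies is horizon-free, but calls for counts of order $N^2$. Cheng and Weare (2024) bound the asymptotic relative variance of hitting probabilities by a polynomial in $N$, under connectivity assumptions. We know of no earlier high-probability bound whose required counts are both sublinear in $m$ and polylogarithmic in $N$, even for chains whose nonzero entries are all at least $1/3$.

The closest precedent for our bias bound is due to Enriquez and Sabot (2006). They use integration by parts to show that the averaged Green function of a geometrically killed walk in a Dirichlet environment is that of a chain within $O(1/\alpha)$ of the mean chain. We adapt this idea to obtain concentration, at a fixed horizon and under a time-dependent policy. Our examples use the one-dimensional random potential of Solomon (1975) and Sinai (1982).

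**Contributions** We show that the RCRL bound can be almost maximally wrong when counts are a small multiple of $\sqrt m$, and that no estimator is uniformly accurate at that scale. We then prove that these examples are the worst possible up to logarithms, in every finite MDP. When all supported transitions have comparable counts, the out-degree is bounded and the risk is at least inverse polynomial, this reduces the known data requirement from $\tilde O(m)$ to $\tilde O(\sqrt m)$ per state-action pair.

## 2 Background

### 2.1 Problem Setup

Consider an MDP with $N$ states, a finite action set $A$, and a known set of unsafe states, which we make absorbing. We write $x=(s,b)$ for a state-action pair. We write $e\in x$ for a transition $e=(s,b,s')$ that the agent considers possible. A horizon $m\ge2$, a current state $s_0$ and a candidate action $a$ are fixed. The letters $C,c$ denote positive absolute constants that may change from line to line.

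### 2.2 Dirichlet-Categorical Model

Under the agent's belief, the vectors $(p_e)_{e\in x}$ are independent and Dirichlet with parameters $(\alpha_e)_{e\in x}$. Each *count* $\alpha_e$ is a prior weight plus the number of observations of $e$. The mean model is $\bar p_e=\alpha_e/\alpha_x$, where $\alpha_x=\sum_{e\in x}\alpha_e$. The symbols $\Pr$ and $\mathbb E$ refer to this belief.

**Definition 2.1.** The belief has *counts at least $\alpha$* if $\alpha_e\ge\alpha$ for every $e$. It is *$\alpha$-simple* if there is one action, each state has at most two successors, and all counts lie in $[\alpha,4\alpha]$. The count of a deterministic transition may be chosen freely. Throughout,
$$\theta:=\sqrt m/\alpha .$$

## 3 Limits of Risk Certification for Cautious Exploration

Section 3.1 recalls the risk and its approximations. Section 3.2 states the lower bounds, and Section 3.3 the matching upper bound. Section 3.4 gives the consequences for exploration and for a fixed unknown chain.

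### 3.1 The Risk and its Approximations

Let $v_m$ be the indicator of the unsafe states. For $t=m-1,\dots,0$, put
$$v_t(s)=\sum_{s'}\bar p(s'\mid s,\pi_t(s))\,v_{t+1}(s').\tag{1}$$
Here $\pi_0\equiv a$, and for $t\ge1$ the action $\pi_t(s)$ is any minimiser of the right-hand side. This is the *expected safest policy* of Mitta et al. (2023).

**Definition 3.1.** Let $g[p]$ be the probability that $\pi$, started at $s_0$, reaches an unsafe state within $m$ steps under the kernel $p$. The *believed risk* is the random variable $\varrho=g[p]$. The *estimated risk* is $\bar\varrho=g[\bar p]=v_0(s_0)$.

RCRL approximates the variance of $\varrho$ by $\bar V=\nabla g[\bar p]^{\top}\mathrm{Cov}(p)\,\nabla g[\bar p]$. At confidence $1-\delta$, it treats
$$\Phi=\bar\varrho+\sqrt{\bar V(1-\delta)/\delta}$$
as an upper bound on the risk.

Since unsafe states are absorbing, $v_{m-1}\ge v_m$. The minimising Bellman operator is monotone, and forcing the first action can only increase the risk. Hence
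$$v_0(s)\ge v_1(s)\ge\dots\ge v_m(s)\qquad\text{for all }s.\tag{2}$$

### 3.2 Lower Bounds

The first result shows that the approximations can fail completely. The proofs for this subsection are in Appendix B.

**Theorem 3.1.** For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, whenever $1\le\alpha\le c_\eta\sqrt m$, some $\alpha$-simple belief with $N\le m^4$ satisfies
$$\bar\varrho\le\eta,\qquad \bar V\le 1/m,\qquad \Pr(\varrho\ge1-\eta)\ge1-\eta .$$

The next result limits every other method as well.

**Theorem 3.2.** There are absolute constants $c,\alpha_0>0$ with the following property. Let $\alpha_0\le\alpha\le e^{\sqrt m}$, and put $\theta_-=\min(1,\theta)/\sqrt{\log(e+1/\theta)}$. Some $\alpha$-simple belief with $N\le\sqrt m$ and $\bar\varrho\in[1/4,1/2]$ satisfies
$$\Pr\big(\varrho\ge\bar\varrho+c\sqrt{\theta_-}\big)\ge\tfrac13,\qquad \Pr\big(\varrho\le\bar\varrho-c\sqrt{\theta_-}\big)\ge\tfrac13,\qquad \mathbb E\varrho-\bar\varrho\ge c\,\theta_- .$$

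For this belief, every interval of posterior probability above $2/3$ has length at least $2c\sqrt{\theta_-}$. If $\alpha\le\sqrt m$, this length is bounded below by a constant.

Moreover, no polynomial amount of data makes $\Phi$ valid as it stands.

**Corollary 3.3.** Fix $k>0$ and $\delta\in(0,1)$, and let $\alpha=m^k$. There are $\alpha$-simple beliefs, with $N$ polynomial in $m$, for which $\Pr(\varrho\le\Phi)\to0$ as $m\to\infty$.

### 3.3 A Matching Upper Bound

**Theorem 3.4.** There is an absolute constant $C_0$ with the following property. Take any finite MDP and any belief with counts at least $\alpha$ and $\bar\varrho>0$. Let $\delta\in(0,1)$ and $\Lambda=\log\frac{8Nm}{\delta\bar\varrho}$. If $\alpha\ge C_0\Lambda^5\sqrt m$, then
$$\Pr\Big(|\varrho-\bar\varrho|\le\bar\varrho\sqrt{C_0\Lambda^5\theta}\Big)\ge1-\delta,\qquad |\mathbb E\varrho-\bar\varrho|\le C_0\Lambda^{5/2}\theta\,\bar\varrho .$$

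If $\bar\varrho=0$, then $\varrho=0$ almost surely. By Theorem 3.2, both powers of $\theta$ are optimal.

The proof is in Appendix A. Along the look-ahead, $v_t(s_t)$ is a martingale under the mean model, and $\varrho-\bar\varrho$ is its drift under $p$. The influence of a state on this drift is the amount by which the martingale moves while at that state. These influences sum to about $\sqrt m$ times the overall fluctuation of the martingale. By (2), no single influence much exceeds that fluctuation. Independent errors of size $\alpha^{-1/2}$ should therefore combine to $\sqrt\theta$.

The difficulty is that the influences depend on $p$. We bound the drift by the largest influence, bound the largest influence by the drift, and solve the two inequalities together.

**Remark 3.1.** Three examples explain the form of the theorem.

- *Counts must be per transition.* Give a state a self-loop of count $m$ and an unsafe exit of count $1$. Then $\varrho$ is uniform on $[0,1]$.
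- *Some dependence on $\bar\varrho$ is needed.* If failure requires $m$ distinct transitions, each with a $\mathrm{Beta}(\alpha,\alpha)$ probability, then $\bar\varrho=2^{-m}$ and $\log\varrho$ fluctuates on the scale $\sqrt{m/\alpha}$.
- *The theorem fails for general events.* If one $\mathrm{Beta}(\alpha,\alpha)$ coin is tossed $m\gg\alpha$ times, the probability of a majority of heads is typically near $0$ or $1$. A total variation bound between trajectory laws therefore cannot prove the theorem.

### 3.4 Consequences for Exploration

Define $\Phi^\star=\bar\varrho\,(1+\sqrt{C_0\Lambda^5\theta})$ when Theorem 3.4 applies. Set $\Phi^\star=0$ when $\bar\varrho=0$, and $\Phi^\star=1$ otherwise. No variance needs to be computed.

**Corollary 3.5.** Suppose that the true kernel is drawn from the agent's prior, and that the agent learns about it only from observed transitions. At the $j$-th decision, compute $\Phi^\star$ with $\delta/(2|A|j^2)$ in place of $\delta$. Under any exploration rule, with probability at least $1-\delta$, the true $m$-step risk of every candidate action at every decision is at most its $\Phi^\star$.

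Indeed, given the history, the true risk has the law of $\varrho$, so Theorem 3.4 and a union bound apply.

For a fixed chain, no prior is needed (see Appendix C).

**Theorem 3.6.** There is an absolute constant $C_1$ with the following property. Let a Markov chain on $N$ states have all nonzero entries at least $p_{\min}$, and $m$-step risk $\rho>0$. Let $\hat\rho$ be the risk in the empirical chain built from $n$ independent transitions out of each state. Let $\delta\in(0,1)$, $\varepsilon\in(0,1]$ and $\Lambda=\log\frac{8Nmn}{\delta\rho}$. If
$$n\ge \frac{C_1\Lambda^5\sqrt m}{p_{\min}\,\varepsilon^2},$$
then $|\hat\rho-\rho|\le\varepsilon\rho$ with probability at least $1-\delta$.

Conversely, if $1\le n\le\sqrt m/60$, then every estimator errs by more than $1/6$, with probability at least $3/8$, on some chain with $p_{\min}\ge1/3$.

## 4 Examples

**Corridor -** The states are $0,1,\dots,2\ell$. Both ends are absorbing, and only $2\ell$ is unsafe. The counts for moving left and right are $(\alpha,2\alpha)$ at odd states and $(4\alpha,2\alpha)$ at even interior states.

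**Parallel Corridors -** The agent first descends a binary tree of depth $d\le m/2$, with counts $(\alpha,\alpha)$ at each branching. Each leaf is the starting state of its own copy of the corridor.

**Discussion -** In the mean model, the odds at consecutive corridor states cancel, so the walk is fair. Under the belief, the logarithms of these odds do not cancel on average. They leave a drift of order $1/\alpha$ towards the unsafe end. This drift decides the outcome at distances of order $\alpha$, which the walk covers in order $\alpha^2$ steps. This is the origin of the threshold $\alpha\asymp\sqrt m$. Parallel copies preserve the bias and remove the variance, so $\Phi$ gives no warning.

## 5 Conclusions

Up to logarithmic factors, counts of order $\sqrt m$ on every supported transition are sufficient, and in the worst case necessary, to determine an $m$-step risk under a Dirichlet belief. The mean-model estimate used by RCRL attains the optimal rate, but its linearised variance does not give a valid confidence bound uniformly over MDPs.

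We have not optimised constants or logarithms, so the results describe scaling and are not numerical recommendations for short horizons. The guarantee for policies selected from the data is Bayesian, and the frequentist guarantee covers a fixed chain only.

# Appendix

## A Upper Bound on the Error of the Estimated Risk

Put $r=\bar\varrho$ and $\zeta=r/m$. Let $q=\lceil C_*\Lambda\rceil$. The absolute constant $C_*$ is chosen so that $e^{-q}$ absorbs the fixed polynomials in $N,m,1/\delta,1/r$ that occur below. We assume that $\Lambda^5\theta$ is below a sufficiently small absolute constant. In particular, $\theta\le1$ and $\alpha\ge16q$. Only the at most $Nm$ pairs $(s,\pi_t(s))$ are considered.

Let $E_p$ denote expectation over a trajectory that follows $\pi$ under a fixed kernel $p$, with natural filtration $\mathcal F_t$. Write
$$x_t=(s_t,\pi_t(s_t)),\qquad e_t=(x_t,s_{t+1}),\qquad M_t=v_t(s_t),\qquad \Delta_t=M_{t+1}-M_t .$$
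For $e=(s,b,s')$, put $\Delta_t(e)=v_{t+1}(s')-v_t(s)$. By (1),
$$\sum_{e\in x_t}\bar p_e\Delta_t(e)=0.\tag{3}$$
Let $w_t=\sum_{e\in x_t}\bar p_e|\Delta_t(e)|\le1$. Round the increments up to $\hat\Delta_t=\zeta(\lfloor|\Delta_t|/\zeta\rfloor+1)$.

A *window* $(I,s)$ consists of a nonempty integer interval $I=[t_0,t_1)\subseteq[0,m)$ and a starting state $s_{t_0}=s$. The *full window* is $([0,m),s_0)$. For the trajectory started in a window, define
$$Q(I)=\sum_{t\in I}\hat\Delta_t^2,\qquad \sigma(I,s)=E_p\sqrt{Q(I)},\qquad L_x(I)=\sum_{t\in I}\mathbf 1\{x_t=x\}\,w_t .$$
Note that $\zeta\le\sqrt{Q(I)}\le2\sqrt m$. The largest normalised influence is the finite, $p$-dependent number
$$K=\max\Big\{1,\ \max_{I,s,x}\frac{E_pL_x(I)}{\sigma(I,s)}\Big\}.$$

Within a window, let $Q_t=\sum_{t_0\le u<t}\hat\Delta_u^2$ and
$$Z_t=\Big(s_t,\ \min_{t_0\le u\le t}M_u,\ \max_{t_0\le u\le t}M_u,\ Q_t\Big).$$
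For each $p$, this is a Markov process with at most $J=N^3(m+1)^2(4m/\zeta^2+1)$ values. A *test* is a window together with coefficients $\phi_t=f_t(Z_t)\in[-1,1]$, where the functions $f_t$ do not depend on $p$. Its *drift* is
$$\mathcal D(\phi)=E_p\sum_{t\in I}\phi_t\Delta_t .$$
On the full window, $\mathcal D(1)=\varrho-r$.

**Proof of Theorem 3.4.** We use Lemmas 1, 2 and 4, proved below. Apply Lemma 4 to all the tests of Lemma 1, the test $\chi$ of Lemma 2, and the test $1$ on the full window. There are at most $3N^2m^2$ of these. Work on the resulting event, which has probability at least $1-\delta$.

On this event $p\ge\bar p/2$, so (3) gives
$$w_t=2\sum_{e\in x_t}\bar p_e\Delta_t(e)^+\le4E_p[\Delta_t^+\mid\mathcal F_t].$$
Lemma 1, applied to the state of $x$, then gives $E_pL_x(I)\le36\,\sigma(I,s)+4\mathcal D(\phi)$. By Lemma 4 and $K\ge1$,
$$K\le36+C\big(\Lambda^{3/2}\sqrt{K\theta}+\Lambda^{5/2}K\theta\big)\le36+K/2 .$$
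Hence $K\le72$. Every test in the family therefore satisfies $|\mathcal D(\phi)|\le\epsilon\,\sigma(I,s)$, where $\epsilon=C\Lambda^{3/2}\sqrt\theta\le1/(4\Lambda)$.

Now let $\sigma$ refer to the full window. We have $|\varrho-r|\le\epsilon\sigma$, and Lemma 2 gives
$$\sigma\le\Lambda(3r+\varrho+\epsilon\sigma)\le4\Lambda r+\sigma/2 .$$
Thus $\sigma\le8\Lambda r$ and $|\varrho-r|\le C\Lambda^{5/2}\sqrt\theta\,r$. This is the first claim.

For the bias, repeat the argument with $\delta=r/m^2$, which at most triples $\Lambda$. Lemma 4 gives $\mathbb E\varrho-r=\mathbb E\,E_pT$. On the good event, $|E_pT|\le C\Lambda^{5/2}\theta r$. The complement contributes at most $(r/m^2)(2m^2/\alpha)\le2\theta r$. Taking $C_0$ large completes the proof. ∎

The next lemma is the only place where (2) is used. Monotonicity in the horizon also plays a role in horizon-free regret analysis (Zhou et al. 2026). Here we combine it with a discrete Tanaka formula and a pathwise inequality in the style of Beiglböck and Siorpaes (2015).

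**Lemma 1.** For every window and every state $i$, there is a test $\phi$ such that, on every trajectory,
$$\sum_{t\in I}\mathbf 1\{s_t=i\}\Delta_t^+\le9\sqrt{Q(I)}+\sum_{t\in I}\phi_t\Delta_t .$$

**Proof.** Put $c_t=v_t(i)$ and $Y_t=M_t-\min_{t_0\le u\le t}M_u$. If $s_t=i$, then $M_t=c_t$. Together with convexity, this gives
$$\mathbf 1\{s_t=i\}\Delta_t^++\mathbf 1\{M_t>c_t\}\Delta_t\le(M_{t+1}-c_t)^+-(M_t-c_t)^+ .$$
The right-hand sides sum to
$$\int\sum_{t\in I:\,c_t\le y}\big(\mathbf 1\{y<M_{t+1}\}-\mathbf 1\{y<M_t\}\big)\,dy .$$
By (2), the inner sum runs over a final segment of $I$. It therefore telescopes to at most $\mathbf 1\{\min_uM_u\le y<M_{t_1}\}$. The integral is thus at most $Y_{t_1}$.

To bound $Y_{t_1}$, put $F_t=\sqrt{Y_t^2+Q_t}$ and $h_t=Y_t/F_t\in[0,1]$, with $h_{t_0}=0$. Since $Y_{t+1}=(Y_t+\Delta_t)^+$,
$$F_{t+1}^2\le F_t^2+2Y_t\Delta_t+2\hat\Delta_t^2\le(F_t+\sqrt2\,\hat\Delta_t)^2 .$$
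Using concavity of the square root in the first bound, and the second bound directly, we get
$$F_{t+1}-F_t-h_t\Delta_t\le\min\big\{\hat\Delta_t^2/\sqrt{Q_t},\ 3\hat\Delta_t\big\}\le9\big(\sqrt{Q_{t+1}}-\sqrt{Q_t}\big).$$
The last step uses $\sqrt{Q_{t+1}}+\sqrt{Q_t}\le3\max\{\sqrt{Q_t},\hat\Delta_t\}$. Summing gives $Y_{t_1}\le9\sqrt{Q(I)}+\sum_th_t\Delta_t$. Take $\phi_t=h_t-\mathbf 1\{M_t>c_t\}$. ∎

**Lemma 2.** On the full window there is a test $\chi$ such that, on every trajectory,
$$\sqrt{Q(I)}\le\Lambda\Big(3r+M_m+\sum_t\chi_t\Delta_t\Big).$$

**Proof.** We start with a pathwise Doob inequality, as in Acciaio et al. (2013). Let $M_t^*=\max_{u\le t}M_u\ge r$. For $y\in(r,1]$,
$$y\,\mathbf 1\{M_m^*\ge y\}\le r+\sum_t\mathbf 1\{M_t^*<y\}\Delta_t,$$
because the right-hand side is $M$ stopped on first reaching $[y,1]$. Integrating against $dy/y$ gives
$$M_m^*\le r+r\log(1/r)+\sum_t\log(1/M_t^*)\,\Delta_t .$$

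Let $X=M_m^*+r$ and $f(y)=y\log(y/r)$. On $[r,X]$ we have $f\ge0$ and $f''\ge1/X$. By the arithmetic-geometric mean inequality and Taylor's formula,
$$\Big(\sum_t\Delta_t^2\Big)^{1/2}\le\frac X2+\frac{\sum_t\Delta_t^2}{2X}\le\frac X2+f(M_m+r)-\sum_tf'(M_t+r)\Delta_t .$$
Moreover, $\sqrt{Q(I)}\le(\sum_t\Delta_t^2)^{1/2}+r$, $f(M_m+r)\le\Lambda(M_m+r)$, and $\Lambda\ge2$. The claim follows with
$$\chi_t=\Lambda^{-1}\big(\tfrac12\log(1/M_t^*)-f'(M_t+r)\big)\in[-1,1].\qquad∎$$

**Lemma 3.** For every $p$ and every window, $L^*=\max_xL_x(I)$ satisfies $E_pL^*\le C\Lambda^2K\,\sigma(I,s)$.

**Proof.** Write $\sigma=\sigma(I,s)$. Let $H_t=E_p[\sqrt{Q(I)}\mid\mathcal F_t]$ and $H^*=\max_{t\in I}H_t\in[\zeta,2\sqrt m]$. By Doob's inequality, $H^*$ exceeds $\lambda$ with probability at most $\sigma/\lambda$. Integration gives $E_pH^*\le C\Lambda\sigma$.

Fix $x$ and $\lambda>0$, and put $a_t=w_t\mathbf 1\{x_t=x,\ \max_{t_0\le u\le t}H_u\le\lambda\}$. Applying the definition of $K$ to the window $([t,t_1),s_t)$ gives
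$$E_p\Big[\sum_{t\le u<t_1}a_u\,\Big|\,\mathcal F_t\Big]\le\mathbf 1\{H_t\le\lambda\}\,KH_t\le K\lambda .$$
We now use Khasminskii's moment argument. Expand $(\sum_ta_t)^q$, order the $q$ indices, and condition successively, starting from the last. This gives $E_p(\sum_ta_t)^q\le q!\,(K\lambda)^q$. Hence $\sum_ta_t\le3qK\lambda$ except with probability $e^{-q}$.

Take a union bound over $x$ and over $\lambda=2^j\zeta\in[\zeta,4\sqrt m]$. Outside the exceptional event, choosing $\lambda\in[H^*,2H^*)$ gives $L^*\le6qKH^*$. Since $L^*\le m$, the exceptional event contributes at most $\zeta\le\sigma$ to $E_pL^*$. ∎

**Lemma 4.** The drift of every test can be written as $\mathcal D(\phi)=E_pW+E_pT$. Here $\mathbb E\,E_pW=0$ and, for every $p$, with $\sigma=\sigma(I,s)$,
$$|T|\le2m^2/\alpha,\qquad |E_pT|\le C\Lambda^{3/2}K\theta\,\sigma .$$
For any fixed family of at most $3N^2m^2$ tests, with probability at least $1-\delta$, we have $p\ge\bar p/2$ entrywise and every test in the family satisfies
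$$|\mathcal D(\phi)|\le C\big(\Lambda^{3/2}\sqrt{K\theta}+\Lambda^{5/2}K\theta\big)\sigma .$$

**Proof.** In sums over $e$, the letter $x$ denotes the pair containing $e$. Let $n_e$ and $n_x$ count the uses of $e$ and $x$ during $I$. Put $\beta_e=\alpha_e+n_e$, $\beta_x=\alpha_x+n_x$ and
$$U_e=\sum_{t\in I}\phi_t\mathbf 1\{x_t=x\}\Delta_t(e).$$
By (3), $\mathcal D(\phi)=E_p\sum_eU_e(p_e-\bar p_e)$. The sum equals $W+T$, where
$$W=\sum_e\frac{U_e}{\alpha_x}(\beta_xp_e-\beta_e),\qquad T=\sum_e\frac{U_e}{\alpha_x}(n_e-n_xp_e).$$

*The term $T$.* Fix $p$. Define vectors indexed by transitions:
$$D_t(e)=\mathbf 1\{e_t=e\}-p_e\mathbf 1\{x_t=x\},\qquad u_t(e)=\phi_t\mathbf 1\{x_t=x\}\Delta_t(e)/\alpha_x .$$
Then $T=\sum_{t',t\in I}\langle D_{t'},u_t\rangle$ and $\|D_t\|_1\le2$. Since $1/\alpha_x=\bar p_e/\alpha_e$, we also have $|u_t(e)|\le\mathbf 1\{x_t=x\}w_t/\alpha$. This gives $|T|\le2m^2/\alpha$.

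The $D_t$ are martingale differences and $u_t$ is $\mathcal F_t$-measurable, so the terms with $t'\ge t$ have mean zero. For the other terms, we halve the time interval and use that the two halves interact only through a small memory. This device is familiar from space-bounded computation (Impagliazzo, Nisan and Wigderson 1994).

Bisect $I$ recursively, in at most $\lceil\log_2m\rceil$ levels. Each pair $t'<t$ is separated by exactly one block $B=B^-\cup B^+$, with $t'\in B^-$ and $t\in B^+$. Let $t_B$ be the first time in $B^+$, and put
$$D_B=\sum_{t\in B^-}D_t,\qquad y_z=E_p\Big[\sum_{t\in B^+}u_t\,\Big|\,Z_{t_B}=z\Big].$$
By the Markov property, the block contributes $E_p\langle D_B,y_{Z_{t_B}}\rangle$ to $E_pT$. By the definition of $K$,
$$\|y_{Z_{t_B}}\|_\infty\le\alpha^{-1}\min\{m,\ K\sigma(B^+,s_{t_B})\}.$$
For each fixed $z$, Azuma's inequality gives $|\langle D_B,y_z\rangle|\le\|y_z\|_\infty\sqrt{8q|B^-|}$, except with probability $2e^{-q}$. After a union bound over the at most $J$ values of $z$, the contribution of the block is at most
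$$\frac K\alpha\sqrt{8q|B^-|}\;E_p\sqrt{Q(B^+)}+\frac{4Jm^2e^{-q}}{\alpha}$$
in absolute value.

The blocks at one level are disjoint, so Cauchy–Schwarz gives $\sum_B\sqrt{|B^-|\,Q(B^+)}\le\sqrt{m\,Q(I)}$ at each level. There are fewer than $m$ blocks in all, and their error terms sum to at most $\zeta/\alpha\le\theta\sigma$. Summing over levels proves the bound on $E_pT$.

*The term $W$.* Consider the joint law of $p$ and the trajectory. Given the trajectory, the $U_e$ are fixed, and the rows of $p$ are independent Dirichlet vectors with parameters $\beta_e$. Hence $W$ has conditional mean zero.

Let $\Gamma\sim\mathrm{Gamma}(\beta_x)$ be independent of $p$ under this conditional law. Then $\Gamma p_e\sim\mathrm{Gamma}(\beta_e)$, and its mean given $p_e$ is $\beta_xp_e$. Jensen's inequality, together with $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, gives
$$\mathbb E\Big[\exp\Big(\lambda\,\frac{\beta_xp_e-\beta_e}{\sqrt{\beta_e}}\Big)\,\Big|\,\text{trajectory}\Big]\le e^{\lambda^2}\qquad\text{for }|\lambda|\le\sqrt{\beta_e}/2.\tag{4}$$
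The same bound for the original belief, with $\lambda=-\sqrt{\alpha_e}/4$, gives
$$\Pr(p_e<\bar p_e/2)\le e^{-\alpha/16}.\tag{5}$$
Thus $p\ge\bar p/2$ with probability at least $1-\delta/2$.

Put
$$b_x=\sum_{e\in x}\frac{|U_e|\sqrt{\beta_e}}{\alpha_x}\le L_x(I)\sqrt{\frac1\alpha+\frac{n_x}{\alpha^2}},\qquad b^2=\sum_xb_x^2 .$$
Apply (4), using convexity within each row and independence between rows. The conditional mean of $e^{\lambda W}$ is then at most $e^{\lambda^2b^2}$ whenever $|\lambda|b\le\sqrt\alpha/2$. If $b=0$, then $W=0$. Otherwise take $\lambda=\pm\sqrt q/b$. Since $b\le2m\sqrt\theta$ always, we obtain
$$\mathbb E\,E_p\big(|W|-2\sqrt q\,b\big)^+\le4m\sqrt\theta\,e^{-q}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every test in the family satisfies
$$E_p|W|\le2\sqrt q\,E_pb+\zeta\sqrt\theta .\tag{6}$$

Finally, $\sum_xn_x\le m$ implies $b\le(L^*\sum_tw_t/\alpha)^{1/2}+\theta L^*$. When $p\ge\bar p/2$, we have $E_p\sum_tw_t\le2E_p\sum_t|\Delta_t|\le2\sqrt m\,\sigma$. Cauchy–Schwarz and Lemma 3 now give
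$$E_pb\le\sqrt{2\theta\sigma\,E_pL^*}+\theta E_pL^*\le C\big(\Lambda\sqrt{K\theta}+\Lambda^2K\theta\big)\sigma .$$
Insert this in (6), use $\zeta\le\sigma$, and add the bound on $E_pT$. ∎

## B Lower Bounds from the Corridor

We first collect the facts used in all three proofs. Put $\tau=\ell/\alpha$. Let $\omega_i$ be the odds of moving left against moving right at state $i$. In the mean model these odds are $\bar\omega_i=1/2$ for odd $i$ and $\bar\omega_i=2$ for even $i$. For $0\le j<2\ell$, define
$$G_j=\sum_{i=1}^j\log(\omega_i/\bar\omega_i),\qquad R_j=\prod_{i=1}^j\omega_i=r_je^{G_j},\qquad G^*=\max_j|G_j|,$$
where $r_j=1$ for even $j$ and $r_j=1/2$ for odd $j$. By the gambler's ruin formula, the probability of ever failing from state $2k$ is
$$h=\sum_{j<2k}R_j\Big/\sum_{j<2\ell}R_j .$$
In the mean model, this equals $k/\ell$.

*Finite horizon.* The $R_j$ are the edge resistances of the walk. The expected number of visits to an interior state $i$ is therefore at most $(R_{i-1}^{-1}+R_i^{-1})\sum_jR_j$. Hence the expected absorption time from any state is at most $9\ell^2e^{2G^*}$. Iterating Markov's inequality shows that, for any horizon between $m/2$ and $m$,
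$$0\le h-\varrho\le2\exp\big(-m/(60\,\ell^2e^{2G^*})\big).\tag{7}$$
The same bound holds in the mean model, with $G^*=0$.

*The potential.* The increments of $G$ are independent. Each is a difference of two independent variables of the form $\log(\Gamma_\beta/\beta)$, where $\Gamma_\beta\sim\mathrm{Gamma}(\beta)$ and $\beta$ is the corresponding count. For $\beta\ge1$, standard polygamma bounds show that such a variable has mean in $[-\frac1{2\beta}-\frac1{12\beta^2},-\frac1{2\beta}]$, variance in $[1/\beta,2/\beta]$, and fourth central moment at most $C/\beta^2$.

Two consecutive increments therefore have total mean $-\nu$, where
$$\frac1{12\alpha}\le\frac1{8\alpha}-\frac1{24\alpha^2}\le\nu\le\frac1\alpha .$$
Put $\tilde G_j=G_j-\mathbb EG_j$ and $\tilde G^*=\max_j|\tilde G_j|$. These bounds and Doob's $L^4$ inequality give
$$|\mathbb EG_j+\nu j/2|\le1/\alpha,\qquad G^*\le\tilde G^*+2\tau,\qquad \mathbb E(\tilde G^*)^4\le C\tau^2 .\tag{8}$$

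*Parallel corridors.* Both $\bar\varrho$ and $\mathbb E\varrho$ equal their values for one corridor with horizon $m-d$.

At $\bar p$, the derivative of $g$ in the right-move probability at a state $i$ is a sum over $t$. Each term is the probability of $s_t=i$ times the difference of $v_{t+1}$ at the two successors. At tree states this difference vanishes by symmetry. Within each copy, the absolute values of the derivatives sum to at most $2^{-d}m$.

Also, $\varrho$ is a weighted average of i.i.d. corridor risks. The weights are independent of these risks, and their squares have expected sum $(\frac{\alpha+1}{2\alpha+1})^d$. Consequently,
$$\bar V\le2^{-d}m^2,\qquad \mathrm{Var}(\varrho)\le(2/3)^d.\tag{9}$$

**Proof of Theorem 3.1.** Take $\ell=\lceil\tau_0\alpha\rceil$, where $\tau_0$ is large in terms of $\eta$. Then $\tau\in[\tau_0,\tau_0+1]$. Start each corridor at $2k$, where $k=\lfloor\eta\ell\rfloor\ge\eta\ell/2$. This gives $\bar\varrho\le\eta$.

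By (8), $\tilde G^*\le C\sqrt{\tau/\eta}$ with probability at least $1-\eta^2/3$. On this event,
$$1-h\le\frac{\sum_{j\ge2k}R_j}{\sum_{j<k}R_j}\le\frac8\eta\exp\Big(2+2\tilde G^*-\frac{\eta\tau}{48}\Big)\le\frac{\eta^2}3,$$
provided that $\tau_0$ is large enough. On the same event, $G^*$ is bounded in terms of $\eta$. For small enough $c_\eta$, the error in (7) is then at most $\eta^2/3$. Hence $\mathbb E(1-\varrho)\le\eta^2$.

Use parallel corridors with $d=\lceil3\log_2m\rceil$. Since $m\ge c_\eta^{-2}$, decreasing $c_\eta$ ensures that $d\le m/2$ and $N\le2^d(2\ell+2)\le m^4$. Now (9) gives $\bar V\le1/m$, and Markov's inequality gives $\Pr(\varrho<1-\eta)\le\eta$. ∎

**Proof of Theorem 3.2.** Let $\kappa$ be a small absolute constant, and let $\ell$ be the largest even integer not exceeding $\kappa\alpha\theta_-$. In the stated range, $\alpha\theta_-\ge\frac12\min\{\alpha,m^{1/4}\}$ and $m\ge\log^2\alpha_0$. Thus $\ell$ is as large as we wish once $\alpha_0$ is large. We have
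$$\kappa\theta_-/2\le\tau\le\kappa\theta_-\le\kappa,\qquad \ell^2\log(1/\tau)\le\kappa^2\big(\log(2/\kappa)+2\big)m .$$
In particular, $N=2\ell+1\le\sqrt m$.

Start at the midpoint $\ell$. By (8), $\Pr(G^*>1)\le C\tau^2$. For small $\kappa$, (7) therefore gives
$$0\le\tfrac12-\bar\varrho\le\tau^2,\qquad \mathbb E|\varrho-h|\le C\tau^2.\tag{10}$$

For $0\le j<\ell$, let $\lambda_j=4r_j/(3\ell)$. These weights sum to one. We have $h=1/(1+e^{-X})$, where
$$X=\log\sum_{j<\ell}\lambda_je^{G_j}-\log\sum_{j<\ell}\lambda_je^{G_{\ell+j}} .$$
Since $|X|\le2G^*$ and $|h-\frac12-X/4|\le|X|^3$, equations (8) and (10) give
$$\mathbb E\,|\varrho-\bar\varrho-X/4|\le C\tau^{3/2}.\tag{11}$$

Because $\ell$ is even, $(G_{\ell+j}-G_\ell)_{j<\ell}$ has the same law as $(G_j)_{j<\ell}$. Hence $\mathbb EX=-\mathbb EG_\ell=\nu\ell/2\ge\tau/24$. For small $\kappa$, (11) gives the bias bound.

For the spread, put $Y=-\sum_{j<\ell}\lambda_j(\tilde G_{\ell+j}-\tilde G_j)$. By Hoeffding's lemma, each logarithm in $X$ is within $(G^*)^2/2$ of the corresponding weighted mean of $G$. Thus $\mathbb E|X-Y|\le C\tau$.

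The variable $Y$ is a combination of the centred increments of $G$, with coefficients in $[-1,0]$. For increments with index between $\ell/2$ and $\ell$, the coefficient is at most $-1/2$. Hence $\mathrm{Var}(Y)\ge c\tau$, and the Berry–Esseen error for $Y$ is at most $C/\sqrt\ell$. After decreasing $c$, each of the events $\{\pm Y\ge c\sqrt\tau\}$ has probability at least $0.4$.

By (11) and Markov's inequality, $|\varrho-\bar\varrho-Y/4|\le c\sqrt\tau/8$ except with probability $C\sqrt\tau\le0.05$. This proves both probability bounds. ∎

**Proof of Corollary 3.3.** The preceding proof applies to every horizon between $m/2$ and $m$. Place its corridors in parallel, with $d=\lceil C(k+1)\log m\rceil$. The bias remains at least $c\theta_-$, and $\theta_-\ge m^{-k-1}$ for large $m$. By (9), both $\Phi-\bar\varrho$ and $\sqrt{\mathrm{Var}(\varrho)}$ are $o(\theta_-)$. Chebyshev's inequality completes the proof. ∎

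## C Risk Estimation for a Fixed Chain

We use two published couplings. Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$, and let $U_{(k)}$ denote uniform order statistics. Komlós, Major and Tusnády (1975) couple the sample with a Brownian bridge $B$ so that, for $0\le z\le c\sqrt n$,
$$\sup_{0<y<1}\big|n(F_n(y)-y)-\sqrt n\,B(y)\big|\le C\log n+z$$
except with probability $Ce^{-cz}$. Csörgő and Révész (1978) prove the same statement, for a different coupling, with $U_{(\lceil ny\rceil)}$ in place of $F_n(y)$.

**Proof of Theorem 3.6.** Put $\theta=\sqrt m/(np_{\min})$. Take a row of the true kernel $P$, with nonzero entries $P_1,\dots,P_d$ and partial sums $y_0=0,\dots,y_d=1$. Join the two couplings along a common bridge, so that $F_n$ and the $U_{(k)}$ come from two different samples. Do this independently for each row.

Set $k_j=\lceil ny_j\rceil$ for $j<d$ and $k_d=n+1$. With $U_{(0)}=0$ and $U_{(n+1)}=1$, define
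$$\hat P_j=F_n(y_j)-F_n(y_{j-1}),\qquad p_j=U_{(k_j)}-U_{(k_{j-1})}.$$
Then $\hat P$ has the law of the empirical chain. The kernel $p$ has independent Dirichlet rows with counts $k_j-k_{j-1}$. These counts are within $2$ of $nP_j$, so they are at least $np_{\min}/2$, and $|\bar p_j-P_j|\le3/n$.

Take $z=C\Lambda$, which is permitted because $n\ge C_1\Lambda^5$. By the couplings and (5), with probability at least $1-\delta/2$, all entries satisfy $|\hat P_j-p_j|\le C\Lambda/n$ and $p_j\ge\bar p_j/2$. On this event, the entrywise ratios $\hat P/p$ lie within $\kappa=C\Lambda/(np_{\min})\le1/2$ of one. The same is always true of $\bar p/P$.

Consider any two kernels related in this way. Under either one, the log-likelihood ratio of a trajectory against the other has increments bounded by $2\kappa$, with conditional means at most $C\kappa^2$. By Azuma's inequality, it exceeds
$$u=C\big(\kappa\sqrt{m\Lambda}+m\kappa^2\big)\le C\Lambda^{3/2}\theta$$
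with probability at most $e^{-\Lambda}\le\rho\theta$. Each of the two risks is therefore at most $e^u$ times the other, plus $\rho\theta$.

Applied to $P$ and $\bar p$, this gives $|\bar\varrho-\rho|\le C\Lambda^{3/2}\theta\rho\le\rho/2$. Theorem 3.4 then gives $|\varrho-\bar\varrho|\le C\Lambda^{5/2}\sqrt\theta\,\rho$ with probability at least $1-\delta/2$. Applied to $p$ and $\hat P$, the comparison gives $|\hat\rho-\varrho|\le C\Lambda^{3/2}\theta\rho$. For large $C_1$, the three errors sum to at most $\varepsilon\rho$.

For the converse, let $k=\lfloor\sqrt{m/10}\rfloor$. Consider two nearest-neighbour walks on $\{0,\dots,2k\}$, started at $k$, with absorbing ends and $2k$ unsafe. Their odds of moving right against moving left are $e^{1/k}$ and $e^{-1/k}$, so all nonzero entries exceed $1/3$.

The probabilities of ever failing are $1/(1+e^{\mp1})$. The expected absorption time is $k\tanh(\frac12)/\tanh(\frac1{2k})\le k^2\le m/10$. The two $m$-step risks are thus at least $0.63$ and at most $0.27$.

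The Kullback–Leibler divergence between the laws of the two data sets is at most $2n\tanh(\frac1{2k})\le n/k\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Every test between the chains therefore errs with probability at least $3/8$ on one of them. An estimate within $1/6$ of the risk would identify the chain, which proves the claim. ∎
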